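# Sign Alignment of Forecasting Bases: Exponential Loss of Sensitivity from Three Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-o1 can score forecast errors through an average of channelwise PCA bases. A recent audit shows that unfavorable eigenvector signs can cancel this average. We ask how much sensitivity the *most favorable* signs can guarantee. For two channels and horizon $H$, known bounds on Cayley transforms give a smallest singular value of exactly $\sin(\pi/2H)$ in the worst case. We prove that for every fixed number $D\ge3$ of channels the answer is $e^{-\Theta(H)}$. In particular, there are three orthogonal matrices whose sum is exponentially ill-conditioned under all $2^{3H}$ choices of row signs. The examples can be PCA bases of correlation matrices with a common simple spectrum. The proof combines a trace identity that does not depend on the signs with a large-deviation bound for matrix products. Inverse-polynomial guarantees return if components may also be reordered, or if $D\ge4H^3$.

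## 1 Introduction

Two channels may have the same principal component while their PCA solvers return it with opposite signs. Averaging the outputs then erases the component. Anonymous (2026, Proposition 7) observes that this can remove the entire auxiliary loss in the shared-basis mode of Time-o1 (Wang et al., 2025). In that example, aligning the signs repairs the damage completely.

We study whether such a repair always exists. We allow any sign rule, including an exhaustive search with access to all bases. Some choice always makes the average invertible, so the question is quantitative: can the signs keep every residual direction visible?

For two channels they can, up to a factor of order $H$. A third channel adds $H$ sign choices, yet the guarantee becomes exponentially small. The difficulty in proving this is that signs are chosen after the bases, so one construction must withstand all of them.

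The contributions are:

- **An obstruction to every sign convention.** For $D\ge3$ and large $H$, the best guaranteed sensitivity lies between $(DH)^{-1/2}e^{-H/2}$ and $\exp(-H/D^C)$, where $C$ is absolute.
- **Realization by standardized data.** The obstruction persists for correlation matrices with identical, distinct eigenvalues, for which signs are the only ambiguity in PCA.
- **Two preserving controls.** Reordering components guarantees sensitivity $1/(H\sqrt D)$. Signs alone guarantee $1/(4H^2)$ once $D\ge4H^3$.

## 2 Residual sensitivity and the shared basis

Let $U_1,\dots,U_D\in O(H)$ hold the channel bases in their rows. A *signing* is a tuple $S=(S_1,\dots,S_D)$ of diagonal matrices with diagonal entries $\pm1$. For channel residuals $r_d\in\mathbb R^H$, the shared transform and its auxiliary loss are

$$\bar U_S=\frac1D\sum_{d=1}^DS_dU_d,\qquad L_{\rm PCA}(r)=\frac1{DH}\sum_{d=1}^D\|\bar U_Sr_d\|_1 .$$

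**Optimize the signs for each set of bases.** The sensitivity that sign alignment can guarantee is

$$\gamma(D,H)=\min_{U_1,\dots,U_D\in O(H)}\ \max_S\ \sigma_{\min}(\bar U_S).$$

Appending a $1\times1$ block to each basis shows that $\gamma$ is nonincreasing in $H$.

**Use two channels as the reference.** The first statement follows quickly from theorems of O'Dorney (2014) and Pick (1922); see Appendix C.1.

**Proposition 1** (Two channels)**.** *For every $H\geq 1$, $\gamma(2,H)=\sin\frac{\pi}{2H}$.*

**Track the dependence on channel count.** For $D\ge3$, the symbol $K$ denotes a positive quantity bounded by an absolute power of $D$. It may change between occurrences and depends on $D$ alone. Singular values are in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3 Time-o1: Three channels defeat every sign convention

**Proposition 2** (Exponential loss of sensitivity)**.** *There is an absolute constant $C$ such that, for all $D\ge3$ and $H\ge D^C$,*

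$$\frac{e^{-H/2}}{\sqrt{DH}}\ \le\ \gamma(D,H)\ \le\ \exp\!\left(-\frac H{D^C}\right).$$

Thus $\log(1/\gamma)$ has order $H$ for every fixed $D\ge3$. The loss is superpolynomial throughout $3\le D\le H^{1/(2C)}$.

Time-o1 standardizes horizon coordinates, so its bases diagonalize correlation matrices. This restriction does not help.

**Proposition 3** (Realization by PCA)**.** *After increasing $C$, for all $D\ge3$ and $H\ge D^C$ there are $D$ positive-definite $H\times H$ correlation matrices with a common simple spectrum and the following property. For every signing of their PCA bases, some residual $v$ with MSE one satisfies*

$$|L_{\rm PCA}(r+v)-L_{\rm PCA}(r)|\le\exp(-H/D^C)\qquad\text{for all }r.$$

The upper bound has three ingredients. Appendices A and B give the proofs.

**Three bases can be invertible under every signing.** A sum of two orthogonal matrices with opposite determinants is singular, so the following has no analogue for $D=2$.

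**Proposition 4** (A block that cannot cancel)**.** *For $D\ge3$ and even $m$, there are $W_1,\dots,W_D\in O(m)$ such that every signed sum $A=\sum_dS_dW_d$ is invertible with $\|A^{-1}\|\le K$.*

When this block is weakly attached to a larger system, its mean first-order effect on channel $d$ is proportional to $m^{-1}\operatorname{tr}(A^{-1}S_dW_d)-\frac12$. The signs influence each effect, but they cannot change the total:

$$\sum_{d=1}^D\left(\frac1m\operatorname{tr}(A^{-1}S_dW_d)-\frac12\right)=1-\frac D2. \tag{1}$$

**A cell converts this identity into a bias.** A *cell of width $m$* is a tuple $V_1,\dots,V_D$ of $4m\times4m$ matrices such that $V_2,\dots,V_D$ are orthogonal and $V_1=0_m\oplus V_1'$ with $V_1'$ orthogonal. The first $m$ rows and first $m$ columns are its *ports*, through which channel 1 will be linked to other cells.

Let $E$ denote inclusion of the first $m$ coordinates. For invertible $B$, the equation $Bx+Ey=0$ gives $E^\top x=T(B)y$, where $T(B)=-E^\top B^{-1}E$. We score an $m\times m$ transfer matrix by

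$$F(T)=\frac1m\sum_{i=1}^m\frac{\sigma_i(T)^2}{D-1+\sigma_i(T)^2}.$$

**Proposition 5** (A cell biased under every signing)**.** *For $D\ge3$ there is $\delta$ with $1/K\le\delta\le1/(16D)$ such that, for every even $m\ge K$, some cell of width $m$ has the following property. Every signed sum $\sum_dS_dV_d$ is a limit of matrices $B$ for which $B$ and $T(B)$ are invertible and*

$$F(T(B))\ge\frac1D+8\delta .$$

**The bias accumulates along a chain.** The next bound needs no assumption on the condition numbers of the factors.

**Proposition 6** (Expanding directions of a product)**.** *There are absolute $c_1,C_1>0$ with the following property. Let $D\ge3$, $0<\delta\le1/(16D)$, and $m,L\ge\delta^{-C_1}$. Let $T_1,\dots,T_L$ be invertible $m\times m$ matrices with $F(T_j)\ge1/D+8\delta$. For independent Haar matrices $O_j\in O(m)$, the product $T_LO_L\cdots T_1O_1$ has more than $m/D$ singular values that are at least $e^{\delta L/64}$, except with probability at most*

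$$2^m\exp(-c_1\delta^{18}m^2L).$$

We build one chain of cells per channel and end all $D$ chains at a common block of $m$ rows. The failure exponent is quadratic in $m$, whereas the number of sign variables is linear in $m$. One choice of links therefore works for every signing. The expanding subspaces have total dimension greater than $m$, so a nonzero combination cancels at the common rows. It decays exponentially backward along each chain and gives an almost null residual.

## 4 Preserving sensitivity through the average

Two changes to the setting remove the exponential obstruction (Appendix C.3).

**Proposition 7** (Preserving controls)**.**

1. *For all $D,H$ and $U_1,\dots,U_D\in O(H)$, there are signed permutation matrices $P_d$ with*
$$\sigma_{\min}\Big(\frac1D\sum_dP_dU_d\Big)\ge\frac1{H\sqrt D}.$$
2. *If $D\ge4H^3$, then $\gamma(D,H)\ge1/(4H^2)$.*

The first control gives up matching components by explained variance. The second uses many channels to imitate continuous weights. At a large fixed horizon, the sign-only guarantee is therefore nonmonotone in $D$: it is inverse-polynomial at two channels, exponentially small at three, and eventually inverse-polynomial again.

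## 5 Related work

The closest results concern one orthogonal matrix and the identity. Kahan (2006) studies phases and signs that bound a Cayley transform, and O'Dorney (2014) proves the entrywise bound for real signs. Mitamura & Tanaka (2023) allow signed permutations, and Biborski (2026) gives a constructive sign choice. These results correspond to $D=2$. Proposition 2 shows that the polynomial conditioning obtainable with signs does not extend to any fixed larger number of summands.

Sign conventions are used in data analysis (Bro et al., 2008) and in distributed estimation of a leading eigenvector (Garber et al., 2017). Mixon et al. (2026) study means of vectors modulo sign, and Carlson et al. (2016) study invertible signings of symmetric matrices. We know of no earlier determination of the best conditioning attainable by signing three or more bases.

Abért et al. (2016) chain regular bipartite graphs to obtain exponentially uneven perfect-matching probabilities. Our chains follow the same amplification idea. Matching counts are squared determinants *averaged* over signings, whereas we need a conclusion for each signing. Our almost null vector resembles the domain-wall mode of Su et al. (1979). The cell calculation uses the Bethe entropy analyzed by Vontobel (2013), and Proposition 6 is a one-sided, finite-size bound in the setting of Newman (1986). The reordering control uses orthogonality of random minors, as in finite free convolution (Marcus et al., 2022).

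## 6 Scope and conclusion

No sign convention guarantees inverse-polynomial residual sensitivity for a shared PCA basis with a fixed number $D\ge3$ of channels. The optimal worst-case guarantee is $e^{-\Theta(H)}$.

The construction is probabilistic and its constants are large. It gives no numerical conclusion at benchmark horizons or for typical fitted bases. The almost null residual depends on the signing, and an MSE anchor still detects it. The controls are existence statements. The exact exponential rate and the channel count at which polynomial guarantees return remain open.

## A Cells: construction and response

### A.1 Two facts about Haar matrices

**Concentration.** Let $m\ge4$, and let $f:O(m)^n\to\mathbb R$ be $\ell$-Lipschitz in the Frobenius metric. For an absolute $C_0$,

$$\log\mathbb Ee^{t(f-\mathbb Ef)}\le2\sqrt n\,\ell|t|+C_0\ell^2t^2/m. \tag{2}$$

On each connected component, the log-Sobolev inequality and Herbst's argument give this without the linear term (Meckes, 2019, Chapter 5). Multiplication by a fixed reflection exchanges the two components of a factor, preserves Haar measure, and moves each matrix by distance two. The component means therefore differ by at most $2\sqrt n\,\ell$, which gives (2).

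**Minors.** For Haar $O\in O(m)$, with $|I|=|J|=k$ and $|I'|=|J'|$,

$$\mathbb E[\det O_{I,J}\det O_{I',J'}]=\mathbf 1_{I=I',\,J=J'}\binom mk^{-1}. \tag{3}$$

Row sign changes handle $I\ne I'$. Row permutations and Cauchy–Binet handle $I=I'$. The same proof applies to $O=PU$ with $U$ fixed and $P$ a uniform signed permutation.

### A.2 The block that cannot cancel

**Proof of Proposition 4.** By taking direct sums, it suffices to treat $m=2$. Let $W_d$ be rotation by $\varphi_d$. Choose $\varphi_1,\varphi_2,\varphi_3\in(0,\pi)$ with cosines $\frac12,\frac13,\frac23$, and let the other angles be zero. For $S_d=\operatorname{diag}(a_d,b_d)$,

$$\det A=\sum_{d,d'}a_db_{d'}\cos(\varphi_d-\varphi_{d'})\in\mathbb Q+\sum_{d<d'\le3}(a_db_{d'}+a_{d'}b_d)\sin\varphi_d\sin\varphi_{d'} .$$

The three sine products are $\sqrt6/3$, $\sqrt{15}/6$, and $2\sqrt{10}/9$. Together with $1$, they are linearly independent over $\mathbb Q$. Two of the signs $a_1b_1,a_2b_2,a_3b_3$ agree, and the corresponding coefficient is $\pm2$. Hence $\det A\ne0$.

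The number $36\det A$ is an algebraic integer in the quartic field $\mathbb Q(\sqrt6,\sqrt{10})$. Its conjugates arise by changing signs of the sines, so they have modulus at most $36D^2$. Its norm is a nonzero integer, giving $|36\det A|\ge(36D^2)^{-3}$. Thus $\|A^{-1}\|=\|A\|/|\det A|\le36^4D^7$. □

### A.3 The biased cell

**Proof of Proposition 5.** *Construction.* Take a bipartite multigraph with row vertices $0,1,2$ and column vertices $0,1,2$. Label its edges by channels as in Table 1. The last column will be used in the response calculation.

Table 1: Edges of the cell.

| Position (row, column) | Channels, one edge each | $z_e$ |
|---|---|---|
| $(0,0)$ | $3,\dots,D$ | $-(4D^2-6D+1)$ |
| $(0,1)$ and $(1,0)$ | $2$ | $-(2D^2-4D+1)$ |
| $(1,1)$ | all except $2,3$ | $2D-1$ |
| $(1,2)$ and $(2,1)$ | $3$ | $D-1$ |
| $(2,2)$ | all except $3$ | $-1$ |

Every vertex meets every channel once, except that both vertices $0$ miss channel 1.

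Give each edge $e$ two independent Haar matrices $P_e,Q_e\in O(m)$, independently across edges. If $e$ has position $(i,j)$ and channel $d$, put $P_eQ_e$ in block $(i,j)$ of $V_d$. All unspecified blocks are zero.

Set $i(3)=0$ and $i(d)=2$ for $d\ne3$. Let $e(d)$ be the edge of channel $d$ at $(i(d),i(d))$. Every $z_{e(d)}$ is negative, so $\omega_d=-1/z_{e(d)}$ lies in $(0,1]$. For small $\epsilon>0$, put $s_d=\sqrt{\epsilon\omega_d}$ and $c_d=\sqrt{1-s_d^2}$.

Add a fourth block row and column, indexed by 3. With $W_d$ from Proposition 4, replace the part of $V_d$ on block rows and columns $\{i(d),3\}$ by the orthogonal matrix

$$\begin{pmatrix}c_dP_{e(d)}Q_{e(d)}&-s_dP_{e(d)}W_d\\ s_dQ_{e(d)}&c_dW_d\end{pmatrix}.$$

This defines a random cell.

*Eliminating the fourth block.* Fix a signing, with blocks $S_{d,0},\dots,S_{d,3}$. Let $B_0$ be the signed sum on blocks $0,1,2$ at $\epsilon=0$, and let $E_i$ denote inclusion of block $i$. For a $D\times D$ array $X$ of $m\times m$ blocks, define

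$$B(X)=B_0+\sum_{d,d'}E_{i(d)}S_{d,i(d)}P_{e(d)}X_{dd'}Q_{e(d')}E_{i(d')}^\top .$$

The last diagonal block of the signed cell is $A_\epsilon=\sum_dc_dS_{d,3}W_d$. Proposition 4 gives $\|A_\epsilon^{-1}\|\le K$ for $\epsilon\le1/K$. The Schur complement of this block is $B(X^\epsilon)$, where

$$X^\epsilon_{dd'}=\mathbf 1_{d=d'}(c_d-1)I+s_ds_{d'}W_dA_\epsilon^{-1}S_{d',3}.$$

It has the same transfer matrix as the signed cell whenever that matrix is defined. The array $X^\epsilon$ does not depend on the Haar matrices. Expanding in $\epsilon$ and applying (1) gives

$$\|X^\epsilon\|\le K\epsilon,\qquad\sum_d\frac{\operatorname{tr}X^\epsilon_{dd}}{m\,\omega_d}=\epsilon\Big(1-\frac D2\Big)+O(K\epsilon^2). \tag{4}$$

*A regular formula for the score.* Put $w=e^u/(D-1)$, $\Pi=E_0E_0^\top$, and

$$\mathcal M=\begin{pmatrix}\sqrt w\,\Pi&B(X)\\-B(X)^\top&\sqrt w\,\Pi\end{pmatrix},\qquad\Lambda(u,X)=\frac1m\log\det\mathcal M .$$

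For invertible $B=B(X)$, the determinant lemma, Cauchy–Binet, and Jacobi's complementary minor identity give

$$\det\mathcal M=\det(B)^2\det\big(I+wT(B)^\top T(B)\big)=\sum_{|I|=|J|}w^{|I|}\det(B_{I^c,J^c})^2. \tag{5}$$

Here $I,J$ range over subsets of block 0. The outer expressions agree for all $B$ by continuity. The middle expression shows that $\partial_u\Lambda(0,X)=F(T(B))$.

We claim that $\|\mathcal M^{-1}\|\le K$ at $(u,X)=(0,0)$, for all values of the orthogonal matrices. Let $v=(y,x)$ be a unit vector with $\|\mathcal Mv\|=\tau\le1$. Then

$$\sqrt w\,(\|y_0\|^2+\|x_0\|^2)=v^\top\mathcal Mv\le\tau .$$

Thus $x_0,y_0,B_0x,B_0^\top y$ all have norm at most $K\sqrt\tau$. The matrix $B_0$ is block tridiagonal. Its blocks adjacent to the diagonal are orthogonal, and its diagonal blocks have norm at most $D$. Its first two block rows therefore bound $x_1$ and then $x_2$ by $K\sqrt\tau$. The transpose bounds $y_1,y_2$ in the same way. Hence $1\le K\sqrt\tau$, proving the claim.

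The inverse bound persists for $|u|,\|X\|\le1/K$. In this region, the derivatives of $\Lambda$ of orders one to three are normalized traces of bounded matrices. They are bounded by $K$, with $X$ measured in operator norm.

Both $\Lambda$ and $\partial_u\Lambda$ are also $K/\sqrt m$-Lipschitz in the Haar matrices. For $\Lambda$, use $\log|\det(I+Y)|\le\sqrt{6m}\,\|Y\|_F$ for $6m\times6m$ matrices $Y$. For $\partial_u\Lambda=m^{-1}\operatorname{tr}(\mathcal M^{-1}\partial_u\mathcal M)$, use the resolvent identity. Writing $\bar\Lambda=\mathbb E\Lambda$, inequality (2) and Jensen's inequality give

$$\bar\Lambda=m^{-1}\log\mathbb E\det\mathcal M+O(Km^{-1/2}). \tag{6}$$

*Response to scalar weights.* Take $X=\operatorname{diag}((e^{\theta_d/2}-1)I)$, which multiplies edge $e(d)$ by $e^{\theta_d/2}$. Add a formal edge $*$ at $(0,0)$ to record the deleted sets in (5).

Expand each minor by assigning every remaining row and column to an incident edge. The signed edge matrices are independent Haar matrices, so (3) removes all cross terms:

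$$\mathbb E\det\mathcal M=\sum_kw^{k_*}e^{\sum_d\theta_dk_{e(d)}}\prod_{e\ne*}\binom m{k_e}^{-1}\prod_v\frac{m!}{\prod_{e\ni v}k_e!}.$$

The sum runs over nonnegative integer edge weights totaling $m$ at each of the six vertices $v$.

Let $\mathcal P$ be the polytope of nonnegative edge weights totaling one at each vertex. It is the convex hull of at most $D^3$ perfect matchings, so each of its points lies within $K/m$ of an admissible $k/m$. The sum has at most $(m+1)^{3D}$ terms. Stirling's formula and (6) now yield

$$\bar\Lambda=\Psi(u,\theta)+O(Km^{-1/2}),\qquad\Psi=\max_{p\in\mathcal P}\Big\{f(p)+up_*+\sum_d\theta_dp_{e(d)}\Big\}. \tag{7}$$

With $\mathsf h$ denoting binary entropy, the function being maximized is

$$f(p)=\sum_e\phi(p_e)+\mathsf h(p_*)-p_*\log(D-1),\qquad\phi(t)=-t\log t+(1-t)\log(1-t).$$

The function $\sum_i\phi(t_i)$ is concave on the probability simplex (Vontobel, 2013, Section IV). Summing over row vertices shows that $f$ is concave on $\mathcal P$.

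The point $p^0\equiv1/D$ is stationary, because $\sum_ep_e$ is constant on $\mathcal P$ and $\mathsf h'(1/D)=\log(D-1)$. The negative Hessian $G$ at $p^0$ is diagonal. Its entry at $*$ is $2D$, and its other entries are $g=D(D-2)/(D-1)\ge3/2$.

Let $\mathcal T$ be the space of edge vectors summing to zero at each vertex. For an edge vector $\xi$ with $\|\xi\|\le1/K$, local strong concavity and global concavity place the maximizer of $f(p)+\langle\xi,p\rangle$ within $K\|\xi\|$ of $p^0$. The maximum is therefore

$$f(p^0)+\langle\xi,p^0\rangle+\tfrac12\langle\xi,\Gamma\xi\rangle+O(K\|\xi\|^3). \tag{8}$$

Here $\Gamma$ is the symmetric operator defined by $\Gamma\xi\in\mathcal T$ and $\langle z',G\Gamma\xi\rangle=\langle z',\xi\rangle$ for all $z'\in\mathcal T$.

Extend the vector $z$ in Table 1 by $z_*=4D^3-12D^2+9D-1$. Direct addition shows that $z\in\mathcal T$. Let $\lambda_i$ be half the table entry at $(i,i)$. Every edge $e\ne*$ at $(i,j)$ satisfies $z_e=\lambda_i+\lambda_j$. Consequently,

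$$\langle z',Gz\rangle=(2Dz_*-2g\lambda_0)\,z'_*\qquad(z'\in\mathcal T).$$

Thus $\Gamma\mathbf 1_*=\chi z$, where $\chi=(2Dz_*-2g\lambda_0)^{-1}$ satisfies $1/K\le\chi\le1/(2D)$.

Compare (7) and (8) by finite differences of step $m^{-1/6}$, using the third-derivative bound on $\bar\Lambda$. For $m\ge K$, at the origin,

$$\partial_u\bar\Lambda=\frac1D+O(Km^{-1/6}),\qquad\partial_{\theta_d}\partial_u\bar\Lambda=-\frac\chi{\omega_d}+O(Km^{-1/6}). \tag{9}$$

*Response to the attached block.* By invariance of $P_{e(d)}$ and $Q_{e(d)}$, the function $\bar\Lambda$ is unchanged when $X$ is conjugated by $\operatorname{diag}(O_1,\dots,O_D)$ with $O_d\in O(m)$. Averaging these conjugates of $X$ gives $\operatorname{diag}((m^{-1}\operatorname{tr}X_{dd})I)$. Scalar weights therefore determine the entire first derivative in $X$, and (9) gives

$$\partial_u\bar\Lambda(0,X)=\frac1D-2\chi\sum_d\frac{\operatorname{tr}X_{dd}}{m\,\omega_d}+O(K\|X\|^2+Km^{-1/6}).$$

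Substituting (4), we obtain for every signing

$$\mathbb E\,\partial_u\Lambda(0,X^\epsilon)=\frac1D+\epsilon\chi(D-2)+O(K\epsilon^2+Km^{-1/6}).$$

Choose $\epsilon$ to be a sufficiently large fixed negative power of $D$, and put $\delta=\epsilon\chi/20$. For $m\ge K$, this expectation is at least $1/D+10\delta$.

*All signings at once.* By (2), the probability that $\partial_u\Lambda(0,X^\epsilon)<1/D+9\delta$ is at most $e^{-m^2/K}$. There are $2^{4Dm}$ signings, so for $m\ge K$ one cell avoids all these events.

Near each signed sum of that cell, the last diagonal block and $\mathcal M$ remain invertible. Hence $\partial_u\Lambda$, computed from the Schur complement, is continuous there. Matrices $B$ with $B$ and $T(B)$ invertible are dense, and on them this derivative equals $F(T(B))$. □

## B Chains: amplification and assembly

### B.1 Products

**Proof of Proposition 6.** Put $a=1/D$, $q=\lceil(a+\delta)m\rceil$, and $r=q+\lceil\delta m\rceil$. For large $C_1$, we have $r\le(a+3\delta)m$ and $r-q\le2\delta m$.

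For positive-definite $N$ and Haar $O$, let $N[k]$ be the leading $k\times k$ block of $O^\top NO$. Define

$$\rho(N)=\det N[r]/\det N[q].$$

This is the determinant of a Schur complement, so it is increasing in $N$ in the positive-semidefinite order. We bound a negative moment of $\rho(T^\top T)$ for one factor $T$.

*Truncation.* Obtain $N_0$ by capping the eigenvalues of $T^\top T$ at $\delta^{-2}$. Its eigenvalues $t_i$ satisfy

$$\sum_i\frac{t_i}{D-1+t_i}\ge(a+7\delta)m. \tag{10}$$

In particular, the number $\nu$ of eigenvalues that are at least $\delta$ satisfies $\nu\ge(a+6\delta)m$. With $N_1=N_0+\delta^5I$,

$$\rho(T^\top T)\ge\rho(N_0)\ge\rho(N_1)/R,\qquad R=\det N_1[r]/\det N_0[r]. \tag{11}$$

*The regularized ratio.* Let $\mathsf e_k$ be the $k$th elementary symmetric function of the eigenvalues of $N_1$. By (3),

$$\mu_k:=\mathbb E\det N_1[k]=\mathsf e_k\Big/\binom mk .$$

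After normalization, the sequence $\mathsf e_k(D-1)^{-k}$ is the law of a sum of independent Bernoulli variables. By (10), its mean is at least $(a+7\delta)m$. Such a law is unimodal, with mode within one of its mean (Darroch, 1964). For $q\le k<r$, it follows that

$$\frac{\mu_{k+1}}{\mu_k}\ge(D-1)\frac{k+1}{m-k}\ge1+D\delta\ge e^\delta .$$

Hence $\log(\mu_r/\mu_q)\ge\delta^2m$.

Each $\log\det N_1[k]$ is $\kappa\sqrt m$-Lipschitz in $O$, with $\kappa=4\delta^{-7}$. By (2), its mean lies within $2\kappa\sqrt m+C_0\kappa^2$ of $\log\mu_k$. A second application of (2) gives, for large $C_1$ and all $t\ge0$,

$$\log\mathbb E\rho(N_1)^{-t}\le-\tfrac12t\delta^2m+4C_0\kappa^2t^2. \tag{12}$$

*The cost of regularization.* The ratio $R$ depends only on the span of the first $r$ columns of $O$. Represent this span by a standard Gaussian $m\times r$ matrix $Z$. Then

$$Z^\top Z=Y_1+Y_2,\qquad Z^\top N_0Z\succeq\delta Y_1,$$

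where $Y_1,Y_2$ are independent Wishart matrices with $\nu$ and $m-\nu$ degrees of freedom. With $\eta=\delta^4$,

$$R\le\frac{\det(Y_1+\eta(Y_1+Y_2))}{\det Y_1}\le(1+\eta)^r\frac{\det(Y_1+\eta Y_2)}{\det Y_1}.$$

The density of $Y_1$ is proportional to $\det(Y)^\beta e^{-\operatorname{tr}Y/2}$, where $\beta=(\nu-r-1)/2\ge\delta m$. Translation by $\eta Y_2$ maps the positive-definite cone into itself. Changing variables therefore gives

$$\mathbb E_{Y_1}\left(\frac{\det(Y_1+\eta Y_2)}{\det Y_1}\right)^{\beta}\le e^{\eta\operatorname{tr}Y_2/2}.$$

Thus $\mathbb ER^\beta\le(1+\eta)^{r\beta}(1-\eta)^{-r(m-\nu)/2}\le e^{2\eta m^2}$. By Jensen's inequality, for $0\le t\le\delta m$,

$$\log\mathbb ER^t\le2t\delta^3m\le t\delta^2m/8. \tag{13}$$

Take $t=c\delta^{16}m$, with $c\le1$ an absolute constant small enough that $4C_0\kappa^2t\le\delta^2m/8$. Cauchy–Schwarz and (11)–(13) yield

$$\mathbb E\rho(T^\top T)^{-t/2}\le e^{-t\delta^2m/8}. \tag{14}$$

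*Iteration.* Let $P=T_LO_L\cdots T_1O_1$. For each $q$-element column set $J$, fix an $r$-element superset $I(J)$. Let $\rho_J$ be the Gram determinant of the columns $I(J)$ of $P$, divided by that of the columns $J$.

Each $O_j$ makes the current pair of nested subspaces uniform and independent of the past. Hence $\rho_J$ is a product of independent variables distributed as $\rho(T_j^\top T_j)$. By (14) and Markov's inequality,

$$\Pr(\rho_J\le e^{\delta^2mL/8})\le e^{-t\delta^2mL/16}.$$

Exclude these at most $2^m$ events. By Cauchy–Binet, some $J$ has Gram determinant at least $2^{-m}\prod_{i\le q}\sigma_i(P)^2$. The Gram determinant of $I(J)$ is at most $\prod_{i\le r}\sigma_i(P)^2$. For $L\ge16\delta^{-2}$, it follows that

$$\sigma_{q+1}(P)^{2(r-q)}\ge2^{-m}e^{\delta^2mL/8}\ge e^{\delta^2mL/16}.$$

Since $r-q\le2\delta m$, we obtain $\sigma_{q+1}(P)\ge e^{\delta L/64}$. □

### B.2 Joining the chains

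**Proof of the upper bound in Proposition 2.** Take $\delta$ and a cell from Proposition 5. Let its even width $m\le K$ be large enough for Proposition 6 and the union bound below. Let $L\ge\delta^{-C_1}$.

*The bases.* For each $d$, form chain $d$ from $L$ copies of the cell with channels $1$ and $d$ interchanged. Add one initial block of $m$ columns and one terminal block of $m$ rows. The total dimension is $H_0=m+4mDL$.

Inside every cell, $U_d$ is that cell's matrix for channel $d$. Its remaining nonzero blocks link chain $d$:

- A matrix $O_{d,1}$ maps the initial columns to the row port of cell 1.
- For $2\le j\le L$, a matrix $O_{d,j}$ maps the column port of cell $j-1$ to the row port of cell $j$.
- The identity maps the column port of cell $L$ to the terminal rows.

Take the $O_{d,j}$ to be independent Haar matrices. Up to row and column permutations, each $U_d$ is a direct sum of orthogonal matrices, so it is orthogonal.

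*The union bound.* Before drawing the links, fix for each signed cell an approximation from Proposition 5 within distance $e^{-L}$. For a global signing, let $A=\sum_dS_dU_d$. Form $\tilde A$ by replacing its signed cells with their approximations $B_{d,j}$. Then $\|A-\tilde A\|\le e^{-L}$.

Let $O'_{d,j}$ be the link $O_{d,j}$ multiplied by its row signs, and set

$$P_d=T(B_{d,L})O'_{d,L}\cdots T(B_{d,1})O'_{d,1}.$$

For a fixed signing, the $O'_{d,j}$ are independent Haar matrices. The probability that the conclusion of Proposition 6 fails for some signing and some chain is at most

$$2^{5D^2mL}\cdot D\,2^m\exp(-c_1\delta^{18}m^2L).$$

This is less than one when $m$ exceeds a sufficiently large fixed power of $D$. Fix links for which no failure occurs.

*The residual.* Consider any signing. Let $\mathcal Y_d$ be the span of the left singular vectors of $P_d$ with singular value at least $e^{\delta L/64}$. Let $S_d^{\rm end}$ be the signs on the terminal rows. Since $\sum_d\dim\mathcal Y_d>m$, there are $y_d\in\mathcal Y_d$ with

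$$\sum_d\|y_d\|^2=1,\qquad\sum_dS_d^{\rm end}y_d=0 .$$

Define

$$y_{d,0}=P_d^{-1}y_d,\qquad x_{d,j}=-B_{d,j}^{-1}EO'_{d,j}y_{d,j-1},\qquad y_{d,j}=E^\top x_{d,j}.$$

Then $y_{d,L}=y_d$. Let $x$ equal $x_{d,j}$ on the columns of cell $(d,j)$ and zero on the initial block. Thus $\|x\|\ge1$.

The vector $\tilde Ax$ vanishes except at the first row port of each chain, where it equals $-O'_{d,1}y_{d,0}$. Therefore $\|\tilde Ax\|\le e^{-\delta L/64}$, and

$$\sigma_{\min}(\bar U_S)\le\frac{e^{-\delta L/64}+e^{-L}}D\le e^{-\delta L/64}.$$

For $H\ge D^C$, take $L=\lfloor(H-m)/(4mD)\rfloor$ and use monotonicity in $H$. Since $m$ and $1/\delta$ are bounded by fixed powers of $D$, the claim follows for large absolute $C$. □

To make the condition number exponentially large as well, append the $2\times2$ block of Proposition 4. This ensures $\|\bar U_S\|\ge1/K$ for every signing.

### B.3 Standardized data

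**Proof of Proposition 3.** Take the bases just constructed in dimension $\lfloor H/2\rfloor$. Let $\Delta$ be diagonal with distinct entries in $(0,1)$, and set

$$\Sigma_d=\begin{pmatrix}I&U_d^\top\Delta U_d\\U_d^\top\Delta U_d&I\end{pmatrix}.$$

Append the block $(1)$ if $H$ is odd. These matrices have unit diagonal and a common simple positive spectrum. If $u_{di}$ is row $i$ of $U_d$, the eigenvalues $1\pm\Delta_{ii}$ have eigenvectors $(u_{di},\pm u_{di})/\sqrt2$.

Up to a row permutation and an orthogonal right factor, every signed average of the PCA bases has a direct summand $\bar U_S$. After increasing $C$, this average maps some $x$ with $\|x\|=\sqrt H$ to a vector of norm at most $\sqrt H\exp(-H/D^C)$. Set $v_d=x$ for every channel. The triangle inequality and $\|\cdot\|_1\le\sqrt H\|\cdot\|$ finish the proof. □

## C Lower bounds and controls

### C.1 Two channels

**Proof of Proposition 1.** The average has the singular values of $(I+SQ)/2$, where $S=S_1S_2$ and $Q=U_2U_1^\top$.

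O'Dorney (2014) shows that, for some signature matrix $S$, the skew-symmetric matrix $Y=(I-SQ)(I+SQ)^{-1}$ exists and has entries in $[-1,1]$. Pick's inequality states that every real skew-symmetric $H\times H$ matrix with such entries has norm at most $\cot\frac\pi{2H}$. Since $2(I+SQ)^{-1}=I+Y$ and $\|I+Y\|^2=1+\|Y\|^2$, the lower bound follows.

For the upper bound, let $Q$ be a cyclic shift. Every $SQ$ has $H$ equally spaced eigenvalues on the unit circle. One lies within angle $\pi/H$ of $-1$. □

### C.2 The general lower bound

We use the following observation. If a random matrix with finite support has $\mathbb E\det(A)^2>0$, then some invertible outcome satisfies

$$\|A^{-1}\|_F^2\le\mathbb E\|\operatorname{adj}A\|_F^2\big/\mathbb E\det(A)^2. \tag{15}$$

**Proof of the lower bound in Proposition 2.** Choose uniform signs and put $A=\sum_dS_dU_d$. Its rows are independent, with second moments $DM_i$, where

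$$M_i=\frac1D\sum_du_{di}u_{di}^\top,\qquad\operatorname{tr}M_i=1,\qquad\sum_iM_i=I .$$

By multilinearity, $D^{-H}\mathbb E\det(A)^2$ is the coefficient of $t_1\cdots t_H$ in $\det(\sum_it_iM_i)$. For positive-semidefinite matrices with these normalizations, that coefficient is at least $H!/H^H\ge e^{-H}$ (Gurvits, 2006).

Hadamard's inequality, applied to each set of $H-1$ rows, gives $\mathbb E\|\operatorname{adj}A\|_F^2\le HD^{H-1}$. By (15), some signing has $\|A^{-1}\|^2\le He^H/D$. Dividing $A$ by $D$ proves the bound. □

### C.3 Reordering and many channels

**Proof of Proposition 7.** *Reordering.* Let $A=\sum_dP_dU_d$ with independent uniform signed permutations. Put $b_j=(H-j)!/(H!\,j!)$. Expanding as in Appendix A.3 and using (3), every $k\times k$ minor of $A$ has second moment $(k!)^2Z_k$, where

$$Z_k=\sum_{k_1+\dots+k_D=k}\ \prod_db_{k_d}.$$

Since $j(H-j+1)b_j=b_{j-1}$,

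$$DZ_{H-1}=\sum_{k_1+\dots+k_D=H}\Big(\prod_db_{k_d}\Big)\sum_dk_d(H-k_d+1)\le H^2Z_H .$$

The right side of (15) equals $Z_{H-1}/Z_H\le H^2/D$. Hence some outcome has $\sigma_{\min}(A/D)\ge1/(H\sqrt D)$.

*Many channels.* With $M_i$ as above, put $\lambda=H^{-2}$ and $v_{ci}=\lambda(M_i+\lambda I)^{-1}u_{ci}$. Then $\|v_{ci}\|\le1$ and

$$\frac1D\sum_{c,i}\|v_{ci}\|^2=\sum_i\operatorname{tr}\big(\lambda^2M_i(M_i+\lambda I)^{-2}\big)\le\frac{H^2\lambda}4=\frac14 .$$

Fix a channel $c$ with $\sum_i\|v_{ci}\|^2\le1/4$. The weights $f_{di}=\langle u_{di},v_{ci}\rangle\in[-1,1]$ produce rows

$$\frac1D\sum_df_{di}u_{di}=M_iv_{ci}=\lambda(u_{ci}-v_{ci}).$$

The matrix with these rows has smallest singular value at least $\lambda/2$.

We round by the standard extreme-point method (cf. Beck & Fiala, 1981). For each row, choose an extreme point of the set of weights in $[-1,1]^D$ that produce it. At most $H$ of these weights are fractional. Independent unbiased rounding to signs changes the row by expected squared norm at most $H/D^2$. Some rounding therefore changes the matrix by Frobenius norm at most $H/D$. For $D\ge4H^3$ this is at most $\lambda/4$, leaving smallest singular value at least $1/(4H^2)$. □
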